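# A Short Proof of Sharpness for Compressed Accuracy Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine minorants of a convex function still certify accuracy after their slopes are projected onto a growing subspace, provided the discarded parts are bounded. Gladin (2026) constructed such a certificate for quadratically regularized objectives. He proved that the stored data support no better lower bound while the subspace is proper, using an exact conic lift and Lagrangian duality. We give a short proof that uses no lift and no duality, separation, or minimax theorem. It completes a square and compares the optimal weights with nearby weights. The argument also yields an explicit worst case at nondegenerate weights and a sufficient condition for sharpness at full rank. Separately, a choice of sign removes the barrier analysis from the accompanying cutting-plane theorem.

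## 1 Introduction

A convex optimization method can stop safely once it has a lower bound close to its best objective value. The usual source of such a bound is a weighted average of affine minorants. When the slopes are compressed, each is known only to lie in a set, and the bound must allow for the worst choice from these sets.

The order of the choices now matters. A certificate fixes its weights first and then faces the worst slopes for those weights. An actual objective has one list of slopes, which must serve for all weights. The main result of Gladin (2026, Theorems 3 and 4) is that the optimized certificate is the value of a small cone program and loses nothing through this difference, if some ambient direction is unused. The proof of the second claim lifts a nonconvex problem to a cone program and shows that the lift is exact. It then checks Slater's condition and boundedness, evaluates the dual, and treats attainment separately.

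We ask whether *the worst objective can be read directly from the best weights.* After an arbitrarily small perturbation, it can. The recursion that evaluates the certificate also constructs a longest aggregate slope. A little uncertainty in the unused direction prevents division by zero in this construction, so the slope varies continuously with the weights. Continuity is all that the proof needs.

**Contributions.**

- We prove the main theorem from first principles, including the general residual sets, attainment statement, and ball-constrained versions in Gladin's appendices.
- We show that sharpness persists at full rank whenever an optimal aggregate has nonzero last coordinate.
- We reprove the cutting-plane bound of Gladin (2026, Theorem 6) without using any symmetry of the underlying method.

**Relation to prior work.** Certificates from weighted minorants are developed by Nemirovski et al. (2010) and Teo et al. (2010). The compressed records, the scalar recursion, and the cone program for the weights are Gladin's. We include his short inductions for the last two so that none of his lemmas is assumed. His is the only earlier proof of sharpness that we know. It resembles the hidden-convexity arguments of Beck (2007) and Wang and Xia (2015), in which a spare dimension makes a relaxation exact.

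Moving a maximizer slightly and following the inner minimizer is a classical device; see Danskin (1967) and Ekeland and Temam (1976, Chapter VI). It is also known that uniqueness of minimizers can replace convexity in minimax theorems (Ricceri, 2019, Theorem 1.A). We invoke none of these results. Our observation is that the recursion supplies the continuous minimizer on which this device depends.

**Notation.** Norms are Euclidean, and $\mathbb B^d$ is the closed unit ball of $\mathbb R^d$. The probability simplex $\Delta_N$ has vertices $e_1,\dots,e_N$. Sums of sets are Minkowski sums. A superscript $\alpha\in\Delta_N$ denotes an average over records, as in $b^\alpha=\sum_i\alpha_ib_i$ and $v^\alpha=\sum_i\alpha_iv^{(i)}$.

## 2 The records and the sharp certificate

Let $h$ be convex, let $\lambda>0$, and put
$$F_*=\inf_{x\in\mathbb R^d}\Big\{h(x)+\frac\lambda2\|x\|^2\Big\}.$$
Let $Q=[q_1\ \cdots\ q_k]$ have orthonormal columns, where $0\le k\le d$. Write $S_j=\operatorname{span}(q_1,\dots,q_j)$, $S_0=\{0\}$, and $\mathcal B_j=\mathbb B^d\cap S_j^\perp$. For $v\in\mathbb R^k$ and $c=(c_0,\dots,c_k)\ge0$, define
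$$A(v,c)=Qv+\sum_{j=0}^kc_j\mathcal B_j .$$

**Compressed records.** We are given records $(b_i,v^{(i)},c^{(i)})$ for $1\le i\le N$. Record $i$ says that $h\ge b_i+\langle a_i,\cdot\rangle$ for some unknown $a_i\in A_i:=A(v^{(i)},c^{(i)})$. A slope projected onto $S_{m_i}$ with error at most $\eta_i$ gives the special case where $c^{(i)}$ has $\eta_i$ in position $m_i$ and zeros elsewhere. Since the balls are convex,
$$\sum_i\alpha_iA_i=A(v^\alpha,c^\alpha).\tag{1}$$

For any choice of slopes $a_i\in A_i$, the maximum of the $N$ affine functions is itself a convex loss consistent with the records. The best lower bound on $F_*$ that the records justify is therefore
$$V=\inf_{a_i\in A_i}\ \inf_{x\in\mathbb R^d}\Big\{\max_i\big(b_i+\langle a_i,x\rangle\big)+\frac\lambda2\|x\|^2\Big\}.\tag{2}$$

**A longest compatible slope.** Fix a unit vector $n\in S_k^\perp$ if $k<d$, and let $n=0$ if $k=d$. Gladin's recursion is
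$$u_k=c_k\|n\|,\qquad u_{j-1}=c_{j-1}+\sqrt{v_j^2+u_j^2}\quad(j=k,\dots,1),\qquad \mathcal M(v,c):=u_0 .\tag{3}$$
We run it on vectors instead of lengths.

> **Procedure 1: longest slope.**
>
> 1. Set $w_k=c_kn$.
> 2. For $j=k,\dots,1$, set
> $$\bar w_j=v_jq_j+w_j,\qquad w_{j-1}=\bar w_j+c_{j-1}\frac{\bar w_j}{\|\bar w_j\|},$$
> reading the quotient as $q_j$ if $\bar w_j=0$.
> 3. Return $w(v,c):=w_0$.

Call $(v,c)$ *nondegenerate* if $k<d$ and $c_k>0$, or if $k\ge1$ and $v_k\neq0$.

**Lemma 1.** *The vector $w(v,c)$ is a longest element of $A(v,c)$, and its norm is $\mathcal M(v,c)$. The map $w$ is continuous at every nondegenerate pair.*

Appendix A.1 proves the lemma. The certificate with weights $\alpha\in\Delta_N$ is
$$L_Q(\alpha)=b^\alpha-\frac{\mathcal M(v^\alpha,c^\alpha)^2}{2\lambda}.$$
It is continuous by (3), so it attains a maximum $L_*$ on $\Delta_N$.

**Theorem 2** (Gladin, 2026, Theorems 3 and 4).

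*(a) Every $\alpha\in\Delta_N$ satisfies $L_Q(\alpha)\le V\le F_*$.*

*(b) If $k<d$, then $V=L_*$, and the infima in (2) are attained.*

*(c) The number $-L_*$ is the minimum of $u_0^2/(2\lambda)-b^\alpha$ over $\alpha\in\Delta_N$ and $u\in\mathbb R_+^{k+1}$ subject to*
$$\|(v_j^\alpha,u_j)\|\le u_{j-1}-c^\alpha_{j-1}\quad(1\le j\le k),\qquad u_k\ge c_k^\alpha\quad(\text{if }k<d).$$

Appendix A.2 contains the new proof. It has two further consequences, derived in Appendix A.3.

**Corollary 3.** *Let $\alpha$ maximize $L_Q$, and suppose that $(v^\alpha,c^\alpha)$ is nondegenerate. Then $V=L_*$, and (2) is attained at*
$$x=-w(v^\alpha,c^\alpha)/\lambda,\qquad a_i\in\operatorname*{arg\,min}_{a\in A_i}\langle a,x\rangle .$$
*In particular, the certificate is sharp at full rank $k=d$ if $v_d^\alpha\ne0$.*

**Corollary 4** (Gladin, 2026, Appendix B.1). *Restrict $x$ to $R\mathbb B^d$, with $R>0$, in the definitions of $F_*$ and $V$, and allow $\lambda\ge0$. Then parts (a) and (b) of Theorem 2 hold with $L_Q(\alpha)$ replaced by*
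$$b^\alpha+\min_{0\le s\le R}\Big\{\frac\lambda2s^2-s\,\mathcal M(v^\alpha,c^\alpha)\Big\}.$$

The smallest case shows why an unused direction helps.

**Example 1.** If $d=k=1$ and $c_0>0$, then $w(v,c)$ jumps from $-c_0q_1$ to $c_0q_1$ as $v$ passes through zero. Gladin's full-rank counterexample has $L_*=1/2$ and $V=5/8$, and its optimal aggregate lies exactly at this jump. If instead $d=2$, $k=1$, and $c_1>0$, the longest slope turns continuously through the direction $n$.

## 3 A cutting-plane method with arbitrary centers

Let $F$ be convex on $X=R\mathbb B^d$, and now let $F_*$ denote its finite infimum there. At $x_i\in\operatorname{int}X$, an oracle supplies $g_i$ and $\delta_i\in[0,\delta]$ with $\|g_i\|\le G$ and
$$F(z)\ge F(x_i)+\langle g_i,z-x_i\rangle-\delta_i\qquad(z\in X).\tag{4}$$
Put $s_i=\langle g_i,x_i\rangle$. For records with $g_i\in A_i$, the certificate for the averaged point $x^\alpha$ is
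$$C(\alpha)=s^\alpha+\delta^\alpha+R\,\mathcal M(v^\alpha,c^\alpha).$$

We use Gladin's assumption on the fixed-dimensional subroutine, in the following form.

**Assumption 1.** In dimension $q$, the subroutine maintains a polytope with $O(q)$ constraints, initially $[-R,R]^q$. It reports a center $y$ and accepts a cut $\langle a,z-y\rangle\le0$ with normal $a\ne0$. It may shift cuts outward and delete constraints. For each $\rho>0$, after at most $O(q\log(2+qR/\rho))$ cuts it reports a center of a polytope with less volume than $\rho\mathbb B^q$.

As in Gladin's analysis, we count $O(q^2)$ storage for the dense workspace of the subroutine and of weight selection. Stored coordinate vectors are padded with zeros when needed.

> **Algorithm 1: adaptive cutting planes.** Start with an empty basis $Q$, of size $m=0$, and start the subroutine with $q=1$. Repeat:
>
> 1. Obtain a center $y$, and drop records whose cuts were deleted. If records remain, let $\alpha$ minimize $C$, and return $(x^\alpha,C(\alpha))$ if $C(\alpha)\le\delta+R\tau+\zeta$.
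> 2. If $\|y\|\ge R$, supply the cut with normal $y$ and go to step 1.
> 3. Query at $x_i=Qy_{1:m}$ and put $r=g_i-QQ^\top g_i$. If $\|r\|>\tau$, append $\sigma r/\|r\|$ to $Q$, where $\sigma=-1$ if $m<q$ and $y_{m+1}<0$, and $\sigma=1$ otherwise; then increase $m$ by one.
> 4. If $m>q$, discard the records, restart the subroutine with $q\leftarrow\min\{2q,d\}$, and go to step 1.
> 5. Put $v^{(i)}=Q^\top g_i$ and $\eta_i=\|g_i-Qv^{(i)}\|$. If $v^{(i)}=0$, return $(x_i,\delta_i+R\eta_i)$. Otherwise store the record, with radius $\eta_i$ in position $m$ of $c^{(i)}$, and supply the cut with normal $v^{(i)}$.

Gladin's algorithm works with centers whose coordinates beyond the $m$th vanish, which he secures by analyzing the volumetric barrier and its deletion rule. For such centers $\sigma$ is always $1$, and the two algorithms coincide. The sign makes that property unnecessary.

**Theorem 5.** *Let Assumption 1 hold, and let $0<\zeta\le RG$ and $0\le\tau\le G$. Algorithm 1 stops with*
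$$F(x^\alpha)-F_*\le C(\alpha)\le\delta+R\tau+\zeta .$$
*If the final basis size is $m\ge1$, it makes $O(m\log(2+mRG/\zeta))$ oracle calls and stores $O(dm+m^2)$ real numbers.*

Appendix B gives the argument. Apart from the sign rule, it is the standard inscribed-ball argument that Gladin also uses.

## 4 Discussion

Sharpness follows from the continuity of a longest compatible slope. The unused direction is needed only to restore continuity by a small perturbation. At full rank, a gap between $V$ and $L_*$ can therefore occur only if every optimal aggregate has last coordinate zero. We do not determine the size of the gap in that case. All statements concern exact arithmetic.

## Appendix A: Proofs for the sharp certificate

### A.1 Proof of Lemma 1

The elements of $A(v,c)$ are the vectors $z_0$ produced by
$$z_k=r_k,\qquad z_{j-1}=(v_jq_j+z_j)+r_{j-1},\qquad r_j\in c_j\mathcal B_j .$$
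By backward induction, $z_j\in S_j^\perp$ and $\|z_j\|\le u_j$: apply Pythagoras inside the parentheses and then the triangle inequality. Procedure 1 makes admissible choices of the $r_j$, since $\bar w_j,q_j\in S_{j-1}^\perp$, and these choices give equality at every step. This proves the first claim.

Continuity is clear for $k=0$. For $k\ge1$, nondegeneracy gives $\bar w_k\ne0$. Since $\|\bar w_{j-1}\|\ge\|w_{j-1}\|\ge\|\bar w_j\|$ for $2\le j\le k$, no denominator in the procedure vanishes. ∎

### A.2 Proof of Theorem 2

**Step 1: complete the square.** Define the continuous functions
$$f_i(x)=b_i+\min_{a\in A_i}\langle a,x\rangle+\frac\lambda2\|x\|^2 .$$
The infima in (2) commute, and at a fixed $x$ each $a_i$ can be chosen to attain its own minimum. Hence $V=\inf_x\max_if_i(x)$. By (1) and Lemma 1, every $x$ and $\alpha$ satisfy
$$\sum_i\alpha_if_i(x)=b^\alpha+\min_{a\in A(v^\alpha,c^\alpha)}\frac{\|a+\lambda x\|^2-\|a\|^2}{2\lambda}\ \ge\ L_Q(\alpha),\tag{5}$$
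with equality at $x(\alpha):=-w(v^\alpha,c^\alpha)/\lambda$. Thus $V\ge L_Q(\alpha)$. Taking the true slopes in (2) gives $V\le F_*$, which proves (a).

**Step 2: move the optimal weights toward one record.** Let $\alpha$ maximize $L_Q$, and suppose that $x(\cdot)$ is continuous at $\alpha$. Fix $i$ and put $\beta=(1-t)\alpha+te_i$ for $0<t\le1$. Using the equality case of (5) for $\beta$, and then the inequality for $\alpha$, we get
$$L_*\ge L_Q(\beta)=(1-t)\sum_\ell\alpha_\ell f_\ell(x(\beta))+t\,f_i(x(\beta))\ge(1-t)L_*+t\,f_i(x(\beta)).$$
So $f_i(x(\beta))\le L_*$. Letting $t\downarrow0$ for each $i$ gives
$$\max_if_i(x(\alpha))\le L_* .\tag{6}$$

**Step 3: use the spare direction.** Let $k<d$, and add $\varepsilon\in(0,1]$ to every $c_k^{(i)}$. This replaces $A_i$ by $A_i+\varepsilon\mathcal B_k$, so it lowers $f_i(x)$ by at most $\varepsilon\|x\|$ and does not raise $L_*$. All aggregates are now nondegenerate. By Lemma 1, Step 2 applies to the enlarged records and gives a point $x_\varepsilon$ such that, in terms of the original data,
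$$\max_if_i(x_\varepsilon)\le L_*+\varepsilon\|x_\varepsilon\| .$$
These points are bounded, because $-\lambda x_\varepsilon$ is a convex combination of elements of the sets $A_i+\mathcal B_k$. Any limit point $x_*$ as $\varepsilon\downarrow0$ satisfies
$$V\le\max_if_i(x_*)\le L_*\le V .$$
This proves (b), including attainment.

For (c), fix $\alpha$. By backward induction, every feasible $u$ dominates the sequence (3) computed from $(v^\alpha,c^\alpha)$, and that sequence is feasible. The minimum over $u$ is therefore $-L_Q(\alpha)$. ∎

### A.3 Proofs of Corollaries 3 and 4

Under the hypothesis of Corollary 3, Lemma 1 makes $x(\cdot)$ continuous at $\alpha$. Then (6) and part (a) give $V\le\max_if_i(x(\alpha))\le L_*\le V$, with no restriction on $k$. ∎

For Corollary 4, write $w=w(v^\alpha,c^\alpha)$. By (1), Lemma 1, and Cauchy–Schwarz,
$$\sum_i\alpha_if_i(x)\ge b^\alpha-\|w\|\,\|x\|+\frac\lambda2\|x\|^2,$$
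with equality at nonnegative multiples of $-w$. The minimum of the left side over $R\mathbb B^d$ is thus the stated certificate. It is attained at
$$x(\alpha)=-\frac{w}{\max\{\lambda,\|w\|/R\}},$$
read as zero if $w=0$. This point depends continuously on $\alpha$ when $k<d$ and $c_k^\alpha>0$, because then $w$ is continuous and nonzero. Steps 2 and 3 apply as before, with boundedness now supplied by the ball. ∎

## Appendix B: Proof of the cutting-plane bound

**Validity.** Each record has $g_i\in A_i$, $\eta_i\le\tau$, and $\|v^{(i)}\|\le G$. Jensen's inequality, (4), (1), and Lemma 1 give
$$F(x^\alpha)-F(z)\le s^\alpha+\delta^\alpha-\langle g^\alpha,z\rangle\le C(\alpha)\qquad(z\in X).$$
The return in step 5 is the one-record case. There $s_i=0$, and the certificate is $\delta_i+R\eta_i\le\delta+R\tau$.

**The sign rule.** Suppose record $i$ was stored at the center $y=y^{(i)}$, and let $m$ be the basis size before that query. Then $s_i=\sum_{j\le m}v_j^{(i)}y_j$. The product $\langle v^{(i)},y\rangle$ has a further term only if a direction was appended, and that term is $\sigma\|r\|y_{m+1}\ge0$. Hence
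$$s_i\le\langle v^{(i)},y^{(i)}\rangle .\tag{7}$$

**A ball survives until the method stops.** Put $\rho=\zeta/(2G)\le R/2$, and suppose that the test in step 1 fails. Since $\mathcal M(v^\alpha,c^\alpha)\le\|v^\alpha\|+\tau$, every $\alpha$ satisfies $s^\alpha+R\|v^\alpha\|>\zeta$. As $\|v^\alpha\|\le G$,
$$\min_\alpha\ \max_{z\in(R-\rho)\mathbb B^q}\{s^\alpha-\langle v^\alpha,z\rangle\}\ge\zeta-\rho G=\rho G .$$
For a continuous function on a product of compact convex sets that is affine in each variable, the minimum and maximum can be exchanged (Sion, 1958). Together with (7), this gives one $z\in(R-\rho)\mathbb B^q$ with
$$\langle v^{(i)},z\rangle+\rho G\le\langle v^{(i)},y^{(i)}\rangle$$
for all retained $i$. If there are no records, take $z=0$.

The ball $z+\rho\mathbb B^q$ therefore satisfies all retained objective cuts. It lies in $R\mathbb B^q$, so it also satisfies the box constraints and the cuts from step 2. Hence it lies in the current polytope. By Assumption 1, the method stops or restarts within $O(q\log(2+qRG/\zeta))$ passes through the loop. Each pass makes at most one oracle call.

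**Counting calls and storage.** A restart occurs only when the basis size exceeds $q$, so there are finitely many restarts and the method stops. If the final basis size is $m\ge1$, each working dimension is at most $2m$, and by doubling their sum is at most $4m$. This gives the bound on oracle calls.

The basis occupies $dm$ numbers. There are $O(q)$ records, each holding $O(q)$ numbers, including the basis coordinates of its query point. With the $O(q^2)$ workspace and $q\le2m$, the total is $O(dm+m^2)$. ∎
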